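\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ps}{\pi^\star}
\newcommand{\Ps}{P^\star}

\title{Hint Capacity: The Exact Threshold and Minimax Rate\\ of Verifier-Free Self-Play under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifier-free self-play trains a language model on hints that nobody has checked. G-Zero scores a hint by Hint-$\delta$, the drop in log-probability that it causes on an unassisted response, and runs DPO on the low-$\delta$ pairs. We determine how much such a loop can learn in an idealized log-loss model. The only promise about quality is that each hint, with probability at least $1-\eta$, does not lower the expected log-likelihood of ideal responses. No hint has to help. For a fixed distribution of Hint-$\delta$, we prove a sharp threshold governed by \textbf{the mean of its lowest $1-\eta$ fraction}. If this trimmed mean is positive, raising the probability of good responses from $e^{-K}$ to a small constant takes $(1+o(1))K/C$ hints in the worst case, for an explicit capacity $C$. If it is negative, every algorithm needs $\Omega(e^K)$ hints in the worst case, however large the ordinary mean is. The capacity is attained by exact population DPO with a softened low-$\delta$ filter. We also find the optimal rate for finite realizable policy classes, and characterize the policies at which harmless hints above the threshold run out. All bounds count hints, not computation.
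\end{abstract}

\section{Introduction}

Language models can improve by training on tasks that they write for themselves. When answers can be executed or compared, a code interpreter or a majority vote supplies the training signal \citep{zhao2025absolute,huang2025rzero}. G-Zero \citep{huang2026gzero} carries this idea to open-ended tasks, where neither is available. A Proposer writes a question and a hint, and is rewarded by Hint-$\delta$, the amount by which the hint lowers the log-probability of the Generator's unassisted response. The Generator is then trained by DPO to prefer its assisted response, using the half of the pairs with the lowest $\delta$.

However, nothing in this loop checks a hint, and a misleading hint can move the Generator as far as a good one. The guarantee in \citep{huang2026gzero} assumes that the filter leaves little label noise, so it does not say what $\delta$ contributes. That paper also reports a collapse in a third round and leaves stable variants open. A recent successor again rewards large shifts and trains on small ones \citep{sun2026opse}. It guards against misleading hints with a majority answer, which brings back the need for comparable answers. We therefore ask: \emph{with no verifier, how much can be learned from hints that are sometimes harmful, and which statistic of Hint-$\delta$ decides it?}

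We answer this question for log-loss. Call a hint \emph{harmless} if it does not lower the expected log-likelihood of responses from an unknown ideal policy, and suppose that each hint is harmful with probability at most $\eta$. The Generator cannot observe harm. It can observe the hint's \emph{profile}, which is the distribution of Hint-$\delta$ over its own responses. For a fixed profile, the best progress per hint that can be guaranteed over a long run is the \textbf{hint capacity}
\[
C=\max_{\lambda\in[0,1],\;c\ge0}\Big\{-\log\E\,e^{-\min(\lambda\delta,\,c)}-\eta c\Big\}.
\]
It is positive exactly when the lowest $1-\eta$ fraction of the $\delta$ values has positive mean. At $\eta=1/2$, the deciding statistic is thus the mean of the lower half. The optimal update is close to G-Zero's: filter pairs by the $\delta$ of the rejected response and run DPO, but give the filter an exponential tail.

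The main work is the converse. It covers Generators that present any policy equivalent to the base policy, see the whole assisted distribution, and compute without limit. We build a Proposer that matches the prescribed profile exactly and keeps its promise, yet reveals the good responses no faster than filtered DPO finds them.

Our contributions, all within this log-loss model, are:
\begin{itemize}
\item \textbf{A Sharp Threshold and an Exact Rate.} For any fixed finite mixture of profiles, we determine the worst-case number of hints needed to raise the probability of good responses from $e^{-K}$ to a small constant. It is $(1+o(1))K/C$ above the threshold and $\Omega(e^K)$ below it (Theorem~\ref{thm:main}).
\item \textbf{An Optimal Update That Is Stable over Rounds.} With exact population DPO, a soft low-$\delta$ filter attains the capacity. Above the threshold, its guarantee holds at every iterate.
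\item \textbf{Generalization and the Ceiling.} We give the optimal rate for finite realizable policy classes (Theorem~\ref{thm:class}) and identify where harmless hints above the threshold run out (Theorem~\ref{thm:ceiling}). For linear rewards and a Proposer that searches exhaustively, these give a final-iterate guarantee on every question (Corollary~\ref{cor:linear}).
\end{itemize}

\section{Preliminaries: Objective and Update}

\paragraph{Log-Loss.}
We fix one question and omit it from the notation until Theorem~\ref{thm:class}. Let $\pi_0$ be a base distribution on a measurable response space $\mathcal A$. A \emph{policy} is a distribution with a strictly positive density with respect to $\pi_0$. The unknown \emph{ideal} $\ps$ is any distribution with $\KL(\ps\|\pi_0)<\infty$, and the loss of a policy is $\KL(\ps\|\pi)$. Up to a constant, this is the expected negative log-likelihood of a reference answer. Reference-answer likelihoods also serve as rewards in verifier-free RL \citep{zhou2025verifree}, but our Generator never sees a reference answer. Logarithms are natural, and $\kl(x\|y)$ is the divergence between Bernoulli laws with means $x$ and $y$.

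\paragraph{Population DPO.}
Let chosen and rejected responses be independent, with laws $\pi^+$ and $\pi^-$ that are policies. DPO \citep{rafailov2023} with reference $\pi$ and parameter $\beta$ chooses $\pi'$ to minimize $-\E\log\sigma(f(a^+)-f(a^-))$, where $f=\beta\log(\pi'/\pi)$ and $\sigma$ is the logistic function. The minimizer over all policies is
\begin{equation}\label{eq:dpo}
\pi'\;\propto\;\pi\,(\pi^+/\pi^-)^{1/\beta},
\end{equation}
provided that the right side is integrable \citep{pan2025}. To check this, group the two orderings of a pair $\{a,a'\}$. Their total loss is uniquely minimized when $f(a)-f(a')=\log\frac{\pi^+(a)\pi^-(a')}{\pi^+(a')\pi^-(a)}$.

\section{The Hint Capacity Framework}

\subsection{The Intrinsic Signal: Trimmed Hint-$\delta$}

A hint turns the current policy $\pi$ into an assisted policy $\pi^h$. We use the sequence-level Hint-$\delta$,
\[
\delta(a)=\log\frac{\pi(a)}{\pi^h(a)},
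\]
and assume that its mean $\KL(\pi\|\pi^h)$ is finite. The \emph{profile} $\nu$ of the hint is the law of $\delta(a)$ for $a\sim\pi$. It has finite mean and satisfies $\E_\nu e^{-\delta}=1$. Conversely, any function with such a law defines a hint through $\pi^h=e^{-\delta}\pi$. A profile is \emph{nontrivial} if it is not the point mass at zero.

We need two statistics of a profile, the \emph{refuted mass} $\rho$ and the \emph{clipped gain} $G_c$ for $c\ge0$:
\begin{equation}\label{eq:stats}
\rho(\nu)=1-\inf_{\mu\ge0}\E_\nu(1-\mu\delta)_+,
\qquad
G_c(\nu)=\sup_{\lambda\ge0}\Big\{-\log\E_\nu\,e^{-\min(\lambda\delta,\,c)}\Big\}.
\end{equation}
Both depend only on the Generator's log-probabilities. By the \emph{lowest $u$ fraction} of $\nu$ we mean the law of $F_\nu^{-1}(U)$, where $F_\nu^{-1}$ is the quantile function and $U$ is uniform on $(0,u)$. For a nontrivial profile, Lemma~\ref{lem:stats} shows that
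\begin{equation}\label{eq:trim}
\rho(\nu)>\eta\quad\Longleftrightarrow\quad\text{the lowest $1-\eta$ fraction of $\nu$ has positive mean},
\end{equation}
and that $\rho(\nu)<\eta$ corresponds to a negative mean.

\subsection{The Proposer}

A hint is \emph{harmless} if $\delta$ is $\ps$-integrable and $\E_{\ps}\delta\le0$, and \emph{harmful} otherwise. When $\pi$ has finite loss, harmlessness is equivalent to $\KL(\ps\|\pi^h)\le\KL(\ps\|\pi)$.

In round $t$ the Generator presents a policy $\pi_t$. The Proposer either stops or returns a hint, and the Generator sees the entire function $\delta_t$. The Proposer may depend on $\ps$ and on the history in any way. In the next two definitions, probabilities are conditional on $\ps$, the history, and the decision to continue.
\begin{itemize}
\item The Proposer is \emph{$\eta$-reliable}, for $\eta\in(0,1)$, if each hint is harmful with probability at most $\eta$.
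\item It has \emph{type} $(p_k,\nu_k)_k$ if each hint has profile $\nu_k$ with probability $p_k>0$. Here $k$ ranges over a finite set and the profiles are nontrivial.
\end{itemize}
Harm may be correlated with the profile, so the hints that look best may be the harmful ones. For a type, define
\begin{equation}\label{eq:capacity}
\bar\rho=\sum_kp_k\,\rho(\nu_k),
\qquad
C=\max_{c\ge0}\Big\{\sum_kp_k\,G_c(\nu_k)-\eta c\Big\}.
\end{equation}

\subsection{Generator Training and Data Curation}

\emph{Clipped self-play} has one parameter $c>0$. It starts from $\pi_1=\pi_0$ and processes each hint as follows.
\begin{enumerate}
\item Let $\nu^t$ be the hint's profile, and let $\lambda\in[0,1]$ attain $G_c(\nu^t)$. If $\lambda=0$, keep the policy. Otherwise set $\beta=1/\lambda$ and $\tau=\beta c$.
\item Draw $a^+\sim\pi_t^h$ and $a^-\sim\pi_t$ independently. Keep the pair with probability $\min\{1,e^{\tau-\delta_t(a^-)}\}$.
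\item Let $\pi_{t+1}$ be the population DPO solution on the kept pairs, with reference $\pi_t$ and parameter $\beta$.
\end{enumerate}
As in G-Zero, the filter looks at the $\delta$ of the unassisted response and keeps every pair below a cutoff. Here the cutoff is set for each hint, and pairs above it are thinned.

After filtering, $\pi^+/\pi^-\propto e^{-\delta_t}/\min\{1,e^{\tau-\delta_t}\}=e^{-\min(\delta_t,\tau)}$. By Eq.~\eqref{eq:dpo},
\begin{equation}\label{eq:update}
\pi_{t+1}=\pi_t\,\exp\big(G_c(\nu^t)-\min(\lambda\delta_t,c)\big).
\end{equation}
The $\ps$-mean of $\min(\lambda\delta_t,c)$ is at most $0$ for a harmless hint and at most $c$ for any hint. Let $H_t$ indicate that hint $t$ is harmful. Then, for every sequence of hints and every $\ps$,
\begin{equation}\label{eq:ledger}
\KL(\ps\|\pi_{T+1})\;\le\;\KL(\ps\|\pi_0)-\sum_{t=1}^T\big(G_c(\nu^t)-cH_t\big).
\end{equation}
Each hint earns an observable gain $G_c$, and each harmful hint costs at most $c$.

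\subsection{Theoretical Analysis}

We show that no Generator can guarantee a better rate than Eq.~\eqref{eq:ledger}. Fix $\eta$, a type, and a target level $0<\alpha\le1-\max_k\rho(\nu_k)$. A \emph{search instance of difficulty $K$} has $\mathcal A=[0,1]$ and $\pi_0$ uniform. It consists of
\begin{itemize}
\item a hidden set $S$ of good responses with $\pi_0(S)\ge e^{-K}$, which defines $\ps=\pi_0(\cdot\mid S)$, and
\item an $\eta$-reliable Proposer of the given type that stops exactly when $\pi_t(S)>\alpha$.
\end{itemize}
The Generator \emph{succeeds} when the Proposer stops. Let $\mathsf N(K)$ be the smallest worst-case expected number of hints to success, over all randomized Generators. Our lower bounds also allow $J$ \emph{judge calls}, each an arbitrary yes/no question about $S$ that is answered truthfully.

\begin{theorem}[Hint capacity]\label{thm:main}
Fix $\eta$, a type and $\alpha$ as above. Then $C>0$ if and only if $\bar\rho>\eta$.
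\begin{enumerate}
\item[(a)] Suppose $C>0$, and run clipped self-play with a maximizer $c$ of Eq.~\eqref{eq:capacity}. Take any response space, any $\ps$ with $\KL(\ps\|\pi_0)\le K$, and any $\eta$-reliable Proposer of this type. The expected number of hints before the Proposer stops is at most $K/C$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, every iterate satisfies
\[
\KL(\ps\|\pi_{T+1})\le K-\frac{CT}{2}+\frac{c^2}{C}\log\frac1\zeta .
\]
\item[(b)] Fix $\varepsilon\in(0,1)$ and let $T(C+\varepsilon)+J\log2\le(1-\varepsilon)K$. There is a distribution over search instances of difficulty $K$ on which every Generator with $T$ hints and $J$ judge calls succeeds with probability $o(1)$ as $K\to\infty$, uniformly in $T$ and $J$.
\item[(c)] If $\bar\rho<\eta$, there is a distribution over search instances of difficulty $K$ on which this success probability is $O(2^J(T+1)e^{-K})$ for all $T$ and $J$.
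\end{enumerate}
Consequently,
\[
\mathsf N(K)=(1+o(1))\frac KC\quad\text{if }\bar\rho>\eta,
\qquad\qquad
\mathsf N(K)=\Omega(e^K)\quad\text{if }\bar\rho<\eta,
\]
and $\mathsf N(K)/K\to\infty$ if $\bar\rho=\eta$. Implied constants depend only on $\eta$, the type, $\alpha$ and $\varepsilon$.
\end{theorem}

Below the threshold, the number of hints is at least of the order of the number of base-policy samples needed to see one good response. Part (b) also limits the value of outside supervision: in the worst case, a perfect binary judgment replaces at most about $(\log2)/C$ hints. The proof is in Appendix~\ref{app:main}.

We next let the Proposer choose a question $q_t$ along with each hint. Profile and harm refer to that question. A policy class lets a hint on one question inform the others.

\begin{theorem}[Finite policy classes]\label{thm:class}
Let $\Pi$ be a finite class of conditional distributions with uniform mixture $\pi_0$, and let $r\ge0$. Suppose some $\pi^\circ\in\Pi$ satisfies $\pi^\circ\ge(1-r)\ps$ on every question. Let the Proposer be $\eta$-reliable, and let each hint have conditional expected refuted mass at least $\xi$, where $\eta+r<\xi<1$. Then a Generator that plays mixtures of $\Pi$ makes the Proposer stop after at most
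\[
\frac{\log|\Pi|}{\kl(\eta\,\|\,\xi-r)}
\]
hints in expectation. For $r=0$ and any single profile with $\rho(\nu)=\xi$, this is optimal for the worst class up to a factor $1+o(1)$ as $|\Pi|\to\infty$.
\end{theorem}

Both theorems force the Proposer to run out of hints above the threshold. The next result says what it means for no such harmless hint to exist.

\begin{theorem}[The ceiling]\label{thm:ceiling}
Let $\mathcal A$ be finite, let $\pi$ have full support, and let $V$ be a linear space of functions on $\mathcal A$ that contains the constants. Let $D$ be the largest number such that $\pi\ge D\tilde\pi$ for some distribution $\tilde\pi$ with $\E_{\tilde\pi}v=\E_{\ps}v$ for all $v\in V$. Then the supremum of $\rho$ over harmless hints with $\delta\in V$ equals $1-D$. If $V$ contains all functions, the supremum is $1-1/\|\ps/\pi\|_\infty$.
\end{theorem}

We apply this to the linear model of \citep{huang2026gzero}, with finite $\mathcal A$. There $R^\star=\phi^\top\theta^\star$, with $\phi(q,a)\in\mathbb R^d$, $\|\phi\|_2\le1/2$ and $\|\theta^\star\|_2\le B$. Let $\pi_\theta\propto\pi_{\rm ref}\,e^{\phi^\top\theta}$ for a full-support $\pi_{\rm ref}$, and let $\ps=\pi_{\theta^\star}$. The objective is $\mathcal J_Q(\pi)=\E_{q\sim Q}[\E_\pi R^\star-\KL(\pi\|\pi_{\rm ref})]$. Call the Proposer \emph{$V$-exhaustive} if it stops only when no question has a harmless hint with $\delta\in V$ and $\rho>\xi$.

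\begin{corollary}[Linear rewards]\label{cor:linear}
Let the Proposer be $\eta$-reliable, and let each hint have conditional expected refuted mass at least $\xi=\eta+\gamma<1$, with $\gamma>0$. Some Generator makes it stop after at most $8\xi\gamma^{-2}d\log(1+4B/\gamma)$ hints in expectation. The final policy $\pi$ satisfies the following.
\begin{enumerate}
\item[(i)] If the Proposer is exhaustive for affine functions of $\phi$, then $\E_{\ps}R^\star-\E_\pi R^\star\le B\xi$ on every question.
\item[(ii)] If it is exhaustive for all functions, then $\pi\ge(1-\xi)\ps$, and $\mathcal J_Q(\ps)-\mathcal J_Q(\pi)\le(2B+1)\xi$ for every question distribution $Q$.
\end{enumerate}
\end{corollary}

For fixed $B$, the choice $\gamma=\eta+\varepsilon$ gives error $O(\eta+\varepsilon)$ from $\widetilde O(d/\varepsilon)$ hints. The bound in \citep{huang2026gzero} is $\widetilde O(\varepsilon+\sqrt{\eta_\delta})$ at the best iterate, from $\widetilde O(d^2/\varepsilon^2)$ pairs, for one covered distribution $Q$. Its noise parameter $\eta_\delta$ and its assumptions differ from ours, so neither result implies the other. The last three results are proved in Appendix~\ref{app:class}.

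\section{Analysis}

\paragraph{Why Neutral Hints Teach.}
Consider a hint with $\E_{\ps}\delta=0$, so that $\pi^h$ has the same loss as $\pi$. Moving to the policy proportional to $\pi e^{-\lambda\delta}$ changes the loss by $\log\E_\pi e^{-\lambda\delta}$, as in the ambiguity decomposition for logarithmic pools \citep{heskes1998}. The right derivative at $\lambda=0$ is $-\E_\pi\delta$. So the mean of Hint-$\delta$, measured on unassisted responses as in G-Zero, is the initial rate of improvement from a neutral hint.

\paragraph{The Mean Can Be Inflated without Adding Capacity.}
Let $\delta=b>0$ with probability $p<\eta$, and $\delta=-a$ otherwise, where $(1-p)e^a+pe^{-b}=1$. Then $0<a\le-\log(1-p)$, so the mean tends to infinity with $b$. Yet $\rho\le p<\eta$, and Theorem~\ref{thm:main}(c) applies. More generally, a Generator may request many hints at one policy and keep those that score best. Part (c) therefore shows that no rule for selecting among the hints of a source below the threshold avoids the exponential worst case.

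\paragraph{Gaussian Profiles.}
A Gaussian profile has the form $N(m,2m)$, because $\E e^{-\delta}=1$. Let $\varphi$ be the standard normal density and $z$ its $(1-\eta)$-quantile. The trimmed mean is $m-\sqrt{2m}\,\varphi(z)/(1-\eta)$, so $C>0$ exactly when $m>2\varphi(z)^2/(1-\eta)^2$. The critical $m$ is about $0.076$ nats per response at $\eta=0.1$, $1.27$ at $\eta=0.5$, and $6.16$ at $\eta=0.9$. Capacity can thus be positive when most hints are harmful, although the target level then obeys $\alpha<1-\eta$.

\paragraph{The Need for a Filter.}
Let $\nu$ be unbounded above, and let $S\subset[0,1]$ be an interval with $\pi(S)\le1-\rho(\nu)$. Using Lemma~\ref{lem:uniform}, a Proposer can place the top $\pi(S)$ fraction of $\nu$ on $S$ with probability $\eta$. Let $u$ be the mean of that fraction. Otherwise it gives $S$ the law of the lowest $1-\rho(\nu)$ fraction, which has mean zero. The rest of $\nu$ goes outside $S$. By Eq.~\eqref{eq:dpo} and Jensen's inequality, an unfiltered DPO step raises the expected loss by at least $(\eta u-\E_\nu\delta)/\beta$. Since $u\to\infty$ as $\pi(S)\to0$, this is positive on hard enough instances, whatever the capacity.

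\paragraph{The Need for a Soft Tail.}
Let $\mathcal A$ be finite, and suppose that a hard cutoff discards the pairs with $\delta(a^-)>\tau$, with responses on both sides of $\tau$. A response above the cutoff is then sometimes chosen and never rejected. The population DPO loss approaches its infimum only if $f(a)-f(a')\to\infty$ for every $a$ above the cutoff and $a'$ at or below it. In an unrestricted policy class, all mass therefore moves to the responses that the hint argues against most strongly. The exponential tail holds $\pi^+/\pi^-$ constant on those responses.

\paragraph{What Zero Data Can Supply.}
Let $\ps$ be random with $\E\,\KL(\ps\|\pi_0)<\infty$. Suppose that all policies and hints are functions of a variable $Z$, such as the pretrained weights and random seeds, and put $\bar\pi=\E[\ps\mid Z]$. Eq.~\eqref{eq:ledger} gives
\[
\E\sum_{t\le T}\big(G_c(\nu^t)-cH_t\big)\le\E\,\E_{\bar\pi}\log\frac{\pi_{T+1}}{\pi_0}\le\E\,\KL(\bar\pi\|\pi_0).
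\]
The total gain of a closed loop is thus limited by what its weights imply about $\ps$ and its base policy does not yet express.

\section{Related Work}

\subsection{Self-Evolving Language Models}
Hint-$\delta$, the assisted and unassisted pairs, and the low-$\delta$ filter come from G-Zero \citep{huang2026gzero}. Later experiments also find that data selection matters for self-play \citep{sun2026opse,pu2026}. On the theory side, sharpening \citep{huang2025sharpening} studies self-improvement with a self-reward, at a cost governed by the coverage of the base model. Coverage also governs the computational cost of exploration with rewards \citep{foster2025}. Mohri, Schneider and Wu \citep{mohri2025} obtain improvement without a verifier by projecting onto known coherence constraints. A harmless hint is likewise a constraint on $\ps$, but here an unknown subset of the constraints is false.

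\subsection{Learning from Unreliable Feedback}
Coactive learning \citep{shivaswamy2015} and online inverse optimization \citep{cai2026} learn a linear utility from improved actions, with regret that grows with the total corruption. Search with lies \citep{pelc2002} also has information-theoretic rates, but there the learner chooses the questions. We are not aware of an earlier threshold or capacity theorem in terms of the distribution of the predictive shift.

Our tools are classical. Clipping a likelihood ratio for robustness is due to Huber \citep{huber1965}, and Eq.~\eqref{eq:ledger} is in the spirit of information projection \citep{csiszar1975}. The risk of unbounded loss in logarithmic pooling is studied in \citep{neyman2022}. The quantity $1-\rho$ is a buffered probability of exceedance, whose variational formula is known \citep{mafusalov2018}, and $D$ is a zonoid depth \citep{koshevoy1997}. The algorithm of Theorem~\ref{thm:class} is weighted majority \citep{littlestone1994}. The converse combines our construction with soft covering \citep{wyner1975,han1993} and a standard change of measure.

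\section{Conclusion}
Under log-loss, the worst-case value of unchecked hints with fixed profiles is determined by those profiles and the rate of harm. A trimmed form of Hint-$\delta$ separates a linear number of hints from an exponential one. Above the threshold, population DPO with a soft low-$\delta$ filter is stable over rounds and attains the optimal leading constant.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on five lemmas. Lemma~\ref{lem:stats} relates $C$, $\rho$ and the trimmed mean. Lemma~\ref{lem:scheme} turns the formula for $C$ into two label distributions, one for good responses and one for the others. Lemmas~\ref{lem:uniform} and~\ref{lem:proposer} convert random labels into reliable hints with an exact profile. Lemma~\ref{lem:hide} shows that the labels hide the good responses.

\begin{lemma}[Statistics of a profile]\label{lem:stats}
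Let $\nu$ be nontrivial, and put $\Lambda(u)=\int_0^uF_\nu^{-1}$.
\begin{enumerate}
\item[(i)] We have $0<\rho<1$, and the infimum in Eq.~\eqref{eq:stats} is attained. The function $\Lambda$ is negative on $(0,1-\rho)$, zero at $1-\rho$, and positive on $(1-\rho,1]$.
\item[(ii)] The supremum defining $G_c$ is attained in $[0,1]$. Moreover, $0\le G_c\le c\rho$, and $G_c/c\to\rho$ as $c\downarrow0$.
\item[(iii)] The maximum in Eq.~\eqref{eq:capacity} is attained, and $C>0$ if and only if $\bar\rho>\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E e^{-\delta}=1$ and $\nu$ is nontrivial, $\nu(\delta<0)>0$ and $\E\delta>0$. So the convex function $\Lambda$ starts at zero, is negative just after zero, and is positive at one. It has a unique root $u_0\in(0,1)$, and $F_\nu^{-1}(u_0)>0$. For every $\mu\ge0$,
\[
\E(1-\mu\delta)_+\ge\int_0^{u_0}\big(1-\mu F_\nu^{-1}\big)=u_0,
\]
with equality at $\mu=1/F_\nu^{-1}(u_0)$. Hence $u_0=1-\rho$.

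(ii) Let $Z(\lambda)=\E e^{-\min(\lambda\delta,c)}$. We have $Z(0)=1$, and $Z(\lambda)\ge(\E e^{-\delta})^\lambda=1$ for $\lambda\ge1$. On $[0,1]$ the integrand is at most $1+e^{-\delta}$, so $Z$ is continuous there. This gives attainment and $G_c\ge0$. For $c>0$, Jensen's inequality gives
\[
-\log Z(\lambda)\le\E\min(\lambda\delta,c)=c\big(1-\E(1-\lambda\delta/c)_+\big)\le c\rho,
\]
and clearly $G_0=0$. For the limit, take the optimal $\mu$ from (i) and put $X=\min(\mu\delta,1)$. It has mean $\rho$ and a finite moment generating function near zero. The choice $\lambda=c\mu$ gives $G_c\ge-\log\E e^{-cX}=c\rho+o(c)$.

(iii) The function $c\mapsto G_c$ is $1$-Lipschitz and at most $-\log\nu(\delta\le0)$. Since $\eta>0$, the maximum is attained. The equivalence follows from (ii).
\end{proof}

\paragraph{Label schemes.}
A \emph{scheme} specifies, for each $k$, a finite set of labels $z=(y,b)\in Y_k\times\{0,1\}$, two full-support distributions $P_k$ and $\Ps_k$ on the labels, and laws $\nu_{k,z}$ on $\mathbb R$ with finite means $m_k(z)$. We require
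\begin{align}
\textstyle\sum_zP_k(z)\,\nu_{k,z}&=\nu_k\quad\text{for every }k,\tag{S1}\\
\textstyle\sum_y\Ps_k(y,0)\,m_k(y,0)&<0\quad\text{for every }k,\tag{S2}\\
\textstyle\sum_kp_k\,\Ps_k(b=1)&<\eta.\tag{S3}
\end{align}
Good responses will receive labels from $\Ps_k$, and the bit $b=1$ will mark a round in which they may be harmed. The \emph{cost} of the scheme is $\sum_kp_k\KL(\Ps_k\|P_k)$.

In a \emph{bit scheme}, each $Y_k$ is a single point. We choose $r_k\in(\rho(\nu_k),1)$ and set $P_k(b=1)=r_k$. The label $b=0$ carries the lowest $1-r_k$ fraction of $\nu_k$, and $b=1$ carries the rest. Then (S1) holds, and (S2) holds by Lemma~\ref{lem:stats}(i). Any full-support $\Ps_k$ satisfying (S3) completes the scheme.

\begin{lemma}[Schemes with cost near capacity]\label{lem:scheme}
For every $\varepsilon>0$ there is a scheme of cost at most $C+\varepsilon$.
\end{lemma}

\begin{proof}
We first discretize. For $n\ge0$, partition $\mathbb R$ into the rays $(-\infty,-n)$ and $[n,\infty)$ and the dyadic intervals of length $2^{-n}$ between them. These partitions are nested. Under each $\nu_k$, let $\delta^{(n)}$ be the conditional mean of $\delta$ given its bin. For $\lambda_k\ge0$ and $c\ge0$, define the continuous function
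\[
\Phi_n(\lambda,c)=-\sum_kp_k\log\E_{\nu_k}e^{-\min(\lambda_k\delta^{(n)},\,c)}-\eta c .
\]
The map $x\mapsto e^{-\min(\lambda_kx,c)}$ is convex, so $\Phi_n$ is nonincreasing in $n$. Since $\delta^{(n)}\to\delta$ almost surely, Fatou's lemma gives $\lim_n\Phi_n(\lambda,c)\le C$ at every point. With $a_k=-\E_{\nu_k}[\delta\mid\delta<0]>0$, we also have
\[
\Phi_0(\lambda,c)\le-\sum_kp_k\big(\log\nu_k(\delta<0)+\lambda_ka_k\big)-\eta c .
\]
So the sets $\{\Phi_n\ge C+\varepsilon/2\}$ are compact and nested, and their intersection is empty. One of them is therefore empty. Fix such an $n$.

Let $Y_k$ be the set of bins of positive $\nu_k$-mass, and let $\nu_{k,(y,b)}=\nu_k(\cdot\mid y)$, with mean $m_k(y)$. For a family $\Ps=(\Ps_k)_k$ of label distributions, define
\begin{align*}
\Gamma(\Ps)&=\sum_kp_k\sum_y\Ps_k(y)\log\frac{\Ps_k(y)}{\nu_k(y)},\\
\mathcal L(\Ps;\lambda,c)&=\Gamma(\Ps)+\sum_kp_k\lambda_k\sum_y\Ps_k(y,0)m_k(y)+c\Big(\sum_kp_k\Ps_k(b=1)-\eta\Big).
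\end{align*}
Minimizing over the law of $b$ given $y$ produces the term $\min(\lambda_km_k(y),c)$. The Gibbs variational formula for the law of $y$ then gives $\min_{\Ps}\mathcal L=\Phi_n(\lambda,c)$. The function $\mathcal L$ is convex and continuous in $\Ps$ on a compact convex set, and affine in $(\lambda,c)$. Under these conditions the minimum and supremum may be exchanged \citep{sion1958}, so
\[
\min_{\Ps}\sup_{\lambda,c\ge0}\mathcal L=\sup\Phi_n\le C+\varepsilon/2 .
\]
A minimizer satisfies (S2) and (S3) with weak inequalities, since otherwise its supremum is infinite. It also has $\Gamma\le C+\varepsilon/2$.

Each $Y_k$ contains a bin $y_k$ with negative mean. Full-support laws close to the point masses at $(y_k,0)$ satisfy (S2) and (S3) strictly. Mix a small amount of them into the minimizer. The result has full support, satisfies (S2) and (S3), and has $\Gamma\le C+\varepsilon$. Finally, set $P_k(y,b)=\nu_k(y)\Ps_k(b\mid y)$. Then (S1) holds and the cost equals $\Gamma$.
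\end{proof}

\begin{lemma}[One law under two measures]\label{lem:uniform}
Let $E\subset[0,1]$ be a finite union of intervals with positive total length, and let $\pi$ be a policy. For any law on $\mathbb R$, there is a function on $E$ that has this law under both $\pi(\cdot\mid E)$ and the uniform distribution on $E$.
\end{lemma}

\begin{proof}
Slide a window containing half the length of $E$ from its left end to its right end. The first and last windows partition $E$, and the $\pi$-mass of the window varies continuously. So some window has half of $\pi(E)$. Take the leftmost one, which makes the choice measurable in $\pi$. Repeat inside the window and inside its complement. The successive memberships are independent fair bits under both measures. They define a uniform variable, to which we apply the quantile function of the desired law.
\end{proof}

\paragraph{The hidden set.}
Fix a scheme and positive integers $M_1,M_2,L$. Divide $[0,1]$ into $M_1$ equal \emph{cells}, each cell into $L$ equal \emph{blocks}, and each block into $M_2$ equal \emph{slots}. Choose a cell $I$ uniformly. In each of its blocks, choose one slot uniformly and independently. Let $S$ be the union of these $L$ slots, so that $\pi_0(S)=1/(M_1M_2)$.

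\paragraph{The table.}
In each round, draw a fresh table $W_t$. First draw $k$ with probability $p_k$. Then draw an independent bit $b_i$ for each cell, from $\Ps_k(b)$ if $i=I$ and from $P_k(b)$ otherwise. Finally, draw an independent label for each slot. A slot of cell $i$ uses $\Ps_k(\cdot\mid b_i)$ if it lies in $S$, and $P_k(\cdot\mid b_i)$ otherwise.

\paragraph{The table hint.}
Fix $\kappa\in(0,1)$ and $\omega\in(0,\alpha]$. Given a policy $\pi$, call a cell \emph{heavy} if its $\pi$-mass exceeds $\omega$, and \emph{light} otherwise. Define a distribution on labels by
\[
\widehat P(z)=\pi(\text{slots of light cells with label }z)+\pi(\text{heavy cells})\,P_k(z).
\]
The table is \emph{balanced} if $\widehat P\le(1+\kappa)P_k$. In that case $R=(P_k-(1-\kappa)\widehat P)/\kappa$ is a probability vector, and we put $\nu_R=\sum_zR(z)\nu_{k,z}$. Apply Lemma~\ref{lem:uniform} to each slot, giving $\delta$ the law
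\[
\begin{cases}
(1-\kappa)\nu_{k,z}+\kappa\nu_R&\text{on a slot with label $z$ in a light cell},\\
(1-\kappa)\nu_k+\kappa\nu_R&\text{on a slot in a heavy cell}.
\end{cases}
\]
By (S1), the law of $\delta$ under $\pi$ is $\sum_z\big((1-\kappa)\widehat P(z)+\kappa R(z)\big)\nu_{k,z}=\nu_k$. If the table is not balanced, give every slot the law $\nu_k$. In both cases we obtain a hint with profile exactly $\nu_k$. It is a function of $\pi$ and the table alone.

\paragraph{The Proposer.}
On receiving $\pi$, the Proposer stops if $\pi(S)>\alpha$. Otherwise, if cell $I$ is light, it returns the table hint. If cell $I$ is heavy, it uses Lemma~\ref{lem:uniform} to place the lowest $\pi(S)$ fraction of $\nu_k$ on $S$ and the rest on the complement. This last hint has profile $\nu_k$. It is harmless by Lemma~\ref{lem:stats}(i), because $\pi(S)\le\alpha\le1-\rho(\nu_k)$.

\begin{lemma}[Reliability]\label{lem:proposer}
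There are $\kappa$, $L$ and $\omega$, independent of $M_1$ and $M_2$, for which this Proposer is $\eta$-reliable and has type $(p_k,\nu_k)_k$.
\end{lemma}

\begin{proof}
The type is correct by construction. For reliability, fix $S$ and a policy $\pi$ under which cell $I$ is light. Let $\chi>0$ be the slack in (S3), and let $m=\max_{k,z}|m_k(z)|$. By (S2), there is $a>0$ such that $\E_{\Ps_k}[m_k(z)\mid b=0]\le-2a$ for all $k$. Choose $\kappa$ with $\kappa m\le(1-\kappa)a$.

Let $\bar m$ be the average of $m_k(z)$ over the $L$ slots of $S$. If the table is balanced, then $\E_{\ps}\delta\le(1-\kappa)\bar m+\kappa m$, which is at most zero when $\bar m\le-a$. So harm requires one of three events.
\begin{itemize}
\item \emph{The bit $b_I$ equals $1$.} This has probability $\eta-\chi$.
\item \emph{The bit $b_I$ equals $0$ and $\bar m>-a$.} By Chebyshev's inequality, this has probability at most $m^2/(La^2)$.
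\item \emph{The table is not balanced.} Given $k$, the light cells contribute independently to $\widehat P(z)$. A cell of mass $w\le\omega$ contributes a value in $[0,w]$, with mean $wP_k(z)$ unless it is cell $I$. So $\widehat P(z)$ has variance at most $\omega/4$ and bias at most $\omega$, and $\E(\widehat P(z)-P_k(z))^2\le2\omega$. The event has probability at most $\max_k\sum_z2\omega/(\kappa P_k(z))^2$.
\end{itemize}
Take $L$ large and $\omega$ small, so that each of the last two bounds is at most $\chi/2$.
\end{proof}

Let $(k_t,z_t)_{t\le T}$ be independent, with $k_t\sim p$ and $z_t=(y_t,b_t)\sim\Ps_{k_t}$. Define
\[
\Sigma_1=\sum_{t=1}^T\log\frac{\Ps_{k_t}(b_t)}{P_{k_t}(b_t)},
\qquad
\Sigma_2=\sum_{t=1}^T\log\frac{\Ps_{k_t}(z_t\mid b_t)}{P_{k_t}(z_t\mid b_t)} .
\]
Each is a sum of bounded i.i.d.\ terms. Let $C_1,C_2\ge0$ be the means of one term. By the chain rule, $C_1+C_2$ is the cost of the scheme.

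\begin{lemma}[Hiding the good responses]\label{lem:hide}
For all real $x_1,x_2$, a Generator with $T$ hints and $J$ judge calls succeeds against this Proposer with probability at most
\[
L\Big(\Pr(\Sigma_2>x_2)+\sqrt{e^{x_2}/M_2}\Big)+\Pr(\Sigma_1>x_1)+\frac{e^{x_1}2^J(T+1)}{\omega M_1}.
\]
For a bit scheme, the term multiplied by $L$ can be omitted.
\end{lemma}

\begin{proof}
Fix the Generator's random seed, and let $W=(W_1,\dots,W_T)$.

\emph{Reduction to a list.} For each of the $2^J$ strings of judge answers, simulate the Generator against table hints only, without stopping. Let $\mathcal I(W)$ be the set of cells that are heavy under one of $\pi_1,\dots,\pi_{T+1}$ in some simulation. This set depends on $W$ alone and has at most $2^J(T+1)/\omega$ elements. If $I\notin\mathcal I(W)$, then by induction the real run equals the simulation with the true answers, and $\pi_t(S)\le\omega\le\alpha$ throughout. It therefore suffices to bound the probability that $I\in\mathcal I(W)$.

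Let $\mathbf P$ be the true law of $(I,W)$. Let $\mathbf P'$ be the law obtained when the slots of $S$ also use $P_k(\cdot\mid b_I)$. Let $\mathbf P''$ be the law obtained when, in addition, $b_I$ is drawn from $P_k(b)$.

\emph{From $\mathbf P$ to $\mathbf P'$.} For a bit scheme these laws are equal. In general, condition on $I$, the indices $k_t$ and all bits, whose joint law is the same under both. The blocks are then independent, and only the $L$ blocks of cell $I$ have different laws. Consider one of them. For its slot $j$, with labels $z_{j,1},\dots,z_{j,T}$, put
\[
X_j=\prod_{t=1}^T\frac{\Ps_{k_t}(z_{j,t}\mid b_{I,t})}{P_{k_t}(z_{j,t}\mid b_{I,t})}.
\]
The likelihood ratio of the block is $X=M_2^{-1}\sum_jX_j$, and the $X_j$ are i.i.d.\ with mean one under $\mathbf P'$. Let $\widetilde X=M_2^{-1}\sum_jX_j\mathbf 1\{X_j\le e^{x_2}\}$. Its variance under $\mathbf P'$ is at most $e^{x_2}/M_2$. Writing $\E'$ for conditional expectation under $\mathbf P'$, the total variation distance for the block is
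\[
\E'(1-X)_+\le\E'(1-\widetilde X)_+\le\big(1-\E'\widetilde X\big)+\sqrt{e^{x_2}/M_2}.
\]
Here $1-\E'\widetilde X$ is the probability that $X_j>e^{x_2}$ when the labels of slot $j$ come from $\Ps_{k_t}(\cdot\mid b_{I,t})$. Its average over the conditioning is $\Pr(\Sigma_2>x_2)$. Summing over the $L$ blocks bounds the distance between $\mathbf P$ and $\mathbf P'$ by the first term of the lemma.

\emph{From $\mathbf P'$ to $\mathbf P''$.} Under $\mathbf P'$, the variable $\log(d\mathbf P'/d\mathbf P'')$ has the law of $\Sigma_1$. Hence
\[
\mathbf P'\big(I\in\mathcal I(W)\big)\le\Pr(\Sigma_1>x_1)+e^{x_1}\,\mathbf P''\big(I\in\mathcal I(W)\big).
\]
Under $\mathbf P''$, the cell $I$ is uniform and independent of $W$. So the last probability is at most $2^J(T+1)/(\omega M_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The criterion for $C>0$ is Lemma~\ref{lem:stats}(iii).

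(a) Let $N$ be the number of hints, and put $\Delta_t=G_c(\nu^t)-cH_t\in[-c,c]$. Given the history and $t\le N$, the mean of $\Delta_t$ is at least $C$. By Eq.~\eqref{eq:ledger}, $\sum_{t\le\min(N,T)}\Delta_t\le K$. Taking expectations and letting $T\to\infty$ gives $C\,\E N\le K$.

For the second claim, let $s=C/c^2$. By Hoeffding's lemma, the conditional mean of $e^{-s\Delta_t}$ is at most $e^{-sC+s^2c^2/2}=e^{-sC/2}$. So $\exp\big(s\sum_{t\le\min(N,T)}(C/2-\Delta_t)\big)$ is a nonnegative supermartingale in $T$. By Ville's inequality, it stays at most $1/\zeta$ with probability at least $1-\zeta$. Substituting into Eq.~\eqref{eq:ledger} gives the claim.

(b) Take a scheme with $C_1+C_2\le C+\varepsilon$ from Lemma~\ref{lem:scheme}, and constants from Lemma~\ref{lem:proposer}. Set
\[
x_i=TC_i+K^{2/3}\quad(i=1,2),\qquad M_2=\big\lceil e^{TC_2+2K^{2/3}}\big\rceil,\qquad M_1=\big\lfloor e^K/M_2\big\rfloor .
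\]
Since $TC_2\le(1-\varepsilon)K$, we have $M_1\ge1$ for large $K$. Also $M_1M_2\le e^K$, so the instances have difficulty $K$. Since $T\le K/\varepsilon$, Chebyshev's inequality gives $\Pr(\Sigma_i>x_i)=O(K^{-1/3})$. Next, $e^{x_2}/M_2\le e^{-K^{2/3}}$. The last term of Lemma~\ref{lem:hide} is at most
\[
O(K)\exp\big(T(C_1+C_2)+J\log2+3K^{2/3}-K\big)\le O(K)\,e^{-\varepsilon K+3K^{2/3}}.
\]
All terms tend to zero, uniformly in $T$ and $J$.

(c) Since $\bar\rho<\eta$, we can choose $r_k\in(\rho(\nu_k),1)$ with $\sum_kp_kr_k<\eta$. The bit scheme with $\Ps_k=P_k$ then satisfies (S3) and has $\Sigma_1=0$. Apply Lemma~\ref{lem:hide} with $M_2=1$, $M_1=\lfloor e^K\rfloor$ and $x_1=0$.

Finally, a search instance has $\KL(\ps\|\pi_0)\le K$, so (a) gives $\mathsf N(K)\le K/C$ when $C>0$. With $J=0$, (b) gives $\liminf\mathsf N(K)/K\ge(1-\varepsilon)/(C+\varepsilon)$ for every $\varepsilon$. When $\bar\rho<\eta$, (c) gives $\mathsf N(K)=\Omega(e^K)$.
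\end{proof}

\section{Proofs of Theorems~\ref{thm:class} and~\ref{thm:ceiling} and Corollary~\ref{cor:linear}}\label{app:class}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Put $x=\xi-r$, and define $s\in(0,1)$ by $1-s=\frac{\eta(1-x)}{x(1-\eta)}$. The Generator keeps a distribution $w_t$ on $\Pi$, initially uniform, and plays the mixture $\pi_t$. Given a hint on question $q_t$, let $\mu$ attain the infimum in Eq.~\eqref{eq:stats}, and put $\psi=(1-\mu\delta_t)_+$. Multiply by $1-s$ the weight of each $\pi'\in\Pi$ with $\E_{\pi'(\cdot\mid q_t)}\psi<1-r$, and renormalize.

If the hint is harmless, then $\E_{\ps}\psi\ge1$, so $\E_{\pi^\circ}\psi\ge1-r$ and $\pi^\circ$ is not penalized. Let $u_t$ be the total weight of the penalized members before the update. Since $\E_{\pi_t}\psi=1-\rho(\nu^t)$, we have $(1-u_t)(1-r)\le1-\rho(\nu^t)$, and so $u_t\ge\rho(\nu^t)-r$. The potential $-\log w_t(\pi^\circ)$ decreases by at least $-\log(1-su_t)+H_t\log(1-s)$. By Jensen's inequality, the conditional mean of this decrease is at least
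\[
-\log(1-sx)+\eta\log(1-s)=\kl(\eta\|x).
\]
The potential starts at $\log|\Pi|$ and is nonnegative. The bound follows as in Theorem~\ref{thm:main}(a).

For optimality, fix $\varepsilon\in(0,1)$. Take a bit scheme with $P(b=1)$ slightly above $\xi$ and $\Ps(b=1)$ slightly below $\eta$, so that $C_1\le\kl(\eta\|\xi)+\varepsilon$. Let $M_2=1$. Then $S$ is a whole cell, and $\ps$ lies in the class $\Pi$ of uniform distributions on the $M_1$ cells. Apply Lemma~\ref{lem:hide} with $J=0$ and $x_1=TC_1+(\log M_1)^{2/3}$. If $T(\kl(\eta\|\xi)+\varepsilon)\le(1-\varepsilon)\log M_1$, the Proposer stops within $T$ hints with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
For a harmless $\delta\in V$ and $\mu\ge0$,
\[
\E_\pi(1-\mu\delta)_+\ge D\,\E_{\tilde\pi}(1-\mu\delta)=D\,(1-\mu\E_{\ps}\delta)\ge D.
\]
Hence $\rho\le1-D$. If $D=1$, the trivial hint gives equality.

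Suppose $D<1$, and let $V_0=\{v\in V:\E_{\ps}v=0\}$. By the definition of $D$ and linear programming duality,
\[
D=\max\Big\{\sum_ax_a:\ 0\le x\le\pi,\ \sum_ax_av(a)=0\text{ for all }v\in V_0\Big\}
=\min_{v\in V_0}\E_\pi(1-v)_+ .
\]
A minimizer $v$ has $\E_\pi v\ge1-D$. For $0<\varepsilon<1-D$, the function $v-\varepsilon$ has positive $\pi$-mean. It takes a negative value, because its $\ps$-mean is $-\varepsilon$. So $s\mapsto\E_\pi e^{-s(v-\varepsilon)}$ starts at one, initially decreases, and tends to infinity. It equals one at some $s>0$. Then $\delta=s(v-\varepsilon)\in V$ is a harmless hint, and the choice $\mu=1/s$ gives $\rho\ge1-D-\varepsilon$.

If $V$ contains all functions, then $\tilde\pi=\ps$ and $D=1/\|\ps/\pi\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Since $\|\phi\|_2\le1/2$, we have $|\log(\pi_\theta/\pi_{\theta'})|\le\|\theta-\theta'\|_2$. Let $r=\gamma/2$, and let $\Pi$ be indexed by an $r$-net of the parameter ball with at most $(1+4B/\gamma)^d$ points. Some member is at least $e^{-r}\ps\ge(1-r)\ps$. Apply Theorem~\ref{thm:class}, together with $\kl(\eta\|x)\ge(x-\eta)^2/(2x)$ at $x=\eta+\gamma/2\le\xi$. This gives the bound on the number of hints.

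When an exhaustive Proposer stops, Theorem~\ref{thm:ceiling} gives $D\ge1-\xi$ on every question. In case (i), a component of $\pi$ of mass at least $1-\xi$ has the same expected reward as $\ps$. Rewards lie in $[-B/2,B/2]$, which proves the claim.

In case (ii), $\pi\ge(1-\xi)\ps$, so the total variation distance is at most $\xi$. Also $\pi/\ps\le e^{2B}$. Therefore, on every question,
\[
\KL(\pi\|\ps)\le\sum_{a:\,\pi(a)>\ps(a)}\Big[(\pi-\ps)\log\frac\pi\ps+\ps\log\frac\pi\ps\Big](a)\le2B\xi+\xi .
\]
The claim follows from the identity $\mathcal J_Q(\ps)-\mathcal J_Q(\pi)=\E_{q\sim Q}\KL(\pi\|\ps)$.
\end{proof}

\section{Limitations}
We count hints and treat each population update as exact. We do not bound the samples or computation needed to carry out an update, and we report no experiments. We use sequence-level scores and standard DPO, whereas the G-Zero implementation normalizes both by length and pools its cutoff across questions. The failure modes in our analysis are therefore not a diagnosis of its reported collapse.

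Reliability is an assumption about the Proposer as deployed, and training the Proposer on any intrinsic reward may change $\eta$. Harm is defined by log-likelihood under the ideal policy, so a hint that narrows the style of equally good answers can count as harmful. Other notions of harm may have other thresholds. The lower bounds use a continuous response space and a worst-case Proposer, and a particular Proposer may teach faster. Exhaustiveness in Corollary~\ref{cor:linear} is a strong assumption, which Theorems~\ref{thm:main} and~\ref{thm:class} do not need.

\end{document}
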